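# An Aggregate Subgradient Method with a Nearly Linear Rate for Subanalytic DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a difference of convex (DC) functions whose components are given by an exact oracle for values and arbitrary subgradients. We construct a single deterministic method that stores at most ten vectors. If both components are subanalytic and the minimum is attained, the method comes within $\varepsilon$ of the global minimum value after $O(\log^3(1/\varepsilon))$ oracle calls. The constant depends on the problem and cannot be made uniform. The exponent depends on neither the problem nor the dimension. No growth condition, strict complementarity or genericity of the objective is assumed. The method solves regularized problems of fixed conditioning by null steps with two subgradients, and aggregates their solutions with explicit weights. For objectives with bounded level sets, a local version with suitable parameters reaches a critical point at the same rate from almost every starting point.

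**Keywords:** Nonsmooth optimization, DC optimization, Aggregate subgradient, Subanalytic functions, Oracle complexity

## 1 Introduction

We study the problem

$$
\text{minimize } f(x)=f_1(x)-f_2(x)\quad\text{over } x\in\mathbb R^n, \tag{1}
$$

where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth. One oracle call returns the value and an arbitrary subgradient of one component at one point. The oracle and the arithmetic are exact.

Bagirov, Taheri, Joki, Karmitsa and Mäkelä [2] proposed a method for Problem (1) that replaces the bundle by two vectors, an aggregate subgradient and the newest subgradient. They proved convergence to critical points. Their bound on the number of null steps at tolerance $\delta$ is of order $\delta^{-2}\log(1/\delta)$, yet the method competes with bundle methods in their experiments. This raises the question of how fast a method with so little memory can converge on a given DC problem.

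Over whole classes of Lipschitz or weakly convex functions, a polynomial number of calls in $1/\varepsilon$ is necessary even for stationarity [12, 16]. Faster rates are known under additional assumptions.

- For subanalytic data, the known rates of the difference of convex algorithm depend on the Łojasiewicz exponent and are sublinear when it exceeds $1/2$. They count exact solutions of convex subproblems [14].
- Bundle methods converge linearly on convex piecewise smooth functions with quadratic growth [17, 21].
- Cutting plane methods converge linearly on all convex functions but use quadratic memory. Their recursive version with linear memory has a bound of order $\log^n(1/\varepsilon)$ [3].
- The closest result is that of Davis and Jiang [4]. Their method needs $O(\log^3(1/\varepsilon))$ calls near a minimizer that has quadratic growth and a regular active manifold. These conditions hold for almost every linear perturbation of a semialgebraic function, but can fail for the function itself. Davis and Jiang leave open whether the Kurdyka–Łojasiewicz inequality alone permits a linearly convergent subgradient method.

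We remove the growth and regularity conditions for subanalytic DC functions. Theorem 2 gives one method, storing at most ten vectors, whose best point after $N$ calls satisfies

$$
f(x_N)-\min f\le C\exp(-cN^{1/3})
$$

whenever $f_1,f_2$ are subanalytic and $f$ has a minimizer. The constants $C,c>0$ depend on the problem. The class contains all semialgebraic components and all convex components built from analytic functions by sums and finite maxima. The minimizers may be degenerate and need not be isolated.

The method aggregates at two levels. After smoothing and a generic regularization with weight $t$, the minimizers form curves that are analytic in a root of $t$, including at $t=0$. We do not follow such a curve to $t=0$, where the conditioning may deteriorate without bound. We stay on one fixed arc, on which the null steps of [2] converge geometrically, and recover the endpoint as a linear combination of points of that arc. This combination is accumulated in one vector.

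Several ingredients are known. The smoothing is the DC envelope of [20], and generic nondegeneracy is studied in [7]. Extrapolation in a regularization parameter appears in [1, 8]. Extrapolation in a fractional power is the power series endgame of homotopy continuation [18]. Our contribution is to combine these ideas with null steps into a bounded-memory oracle bound for every subanalytic instance.

Section 2 describes the method and proves its convergence. Section 3 gives examples and shows which restrictions are necessary. Section 4 contains concluding remarks.

We write $\|\cdot\|$ for the Euclidean norm and $B(x;r)$ for the closed ball. A point $x$ is *critical* for Problem (1) if $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$. A function is *subanalytic* if its graph is subanalytic. The proximal map and Moreau envelope of $f_i$ are

$$
P_i(z)=\operatorname*{argmin}_y\{f_i(y)+\tfrac12\|y-z\|^2\},\qquad E_i(z)=\min_y\{f_i(y)+\tfrac12\|y-z\|^2\}.
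$$

Recall that $P_i$ is nonexpansive and $\nabla E_i=I-P_i$. Where $P_i$ is smooth, $DP_i$ is symmetric with eigenvalues in $[0,1]$.

## 2 The aggregate method

**Null steps.** We first compute proximal points under a regularity condition. This condition will be proved to hold wherever the method needs it.

**Definition 1.** Let $\kappa\ge3$ be an integer, and let $\psi:\mathbb R^n\to\mathbb R$ be $1$-strongly convex with minimizer $x$. We call $\psi$ *$\kappa$-regular* if its subgradients on $B(x;1)$ have norm at most $\kappa$ and there is a closed set $M\ni x$ with the following property. For every $r\in(0,1/\kappa]$ and $w\in B(x;r)$ there are a point $m\in M$ nearest to $w$, a subspace $V\ni w-m$, and a vector $g$ with $\|g\|\le\kappa r$, such that

(a) $g+\nu\in\partial\psi(m)$ for all $\nu\in V$ with $\|\nu\|\le1/\kappa$;

(b) $\operatorname{dist}(u,V)\le\kappa r$ for all $y\in B(m;r^2)$ and $u\in\partial\psi(y)$.

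The property is preserved when $\kappa$ increases.

> **Algorithm 1: Halving the error.**
>
> **Data:** a function $\psi$, a point $w$, a radius $R$, an integer $\kappa$.
>
> **Step 0.** Set $\gamma=1/(2\kappa^2)$, $\eta=1/(400\kappa^2)$, $\tau=R^2/(40\kappa)$, $\delta=4\kappa R$ and $\rho=R$. Perform Steps 1–3 a total of $800\kappa^2$ times, then return $w$.
>
> **Step 1 (Restoration).** While $\rho>\gamma\tau/4$, take $u\in\partial\psi(w)$. If $u=0$, return $w$. Otherwise set $w\leftarrow w-\gamma\rho\,u/\|u\|$ and $\rho\leftarrow\rho\sqrt{1-\gamma^2}$.
>
> **Step 2 (Null steps).** Take $\xi\in\partial\psi(w)$. While $\|\xi\|>\delta$, set $d=-\xi/\|\xi\|$, take $u\in\partial\psi(w+\tau d)$, and replace $\xi$ by the point of least norm in the segment $[\xi,u]$.
>
> **Step 3 (Serious step).** Set $w\leftarrow w-\eta\xi$ and $\rho\leftarrow\rho+\eta\delta$.

**Remark 1.** Step 1 uses the geometric step lengths of Goffin [11]. Step 2 is Gilbert's iteration [10] in the form used in [2]. Its geometric convergence near an active manifold was discovered in [4]. We need the following uniform bound for a single halving of the error.

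**Proposition 1.** Let $\psi$ be $\kappa$-regular with minimizer $x$, and suppose $\|w-x\|\le R\le1/(8\kappa^2)$. Then Algorithm 1 returns a point of $B(x;R/2)$ after $O(\kappa^6\log(1/R))$ subgradient evaluations. The implied constant is absolute.

*Proof.* We show that the inequalities

$$
\operatorname{dist}(w,M)\le\rho,\qquad \Phi:=\|w-x\|^2+\rho^2\le2R^2 \tag{2}
$$

hold throughout. They hold initially. While they hold, Definition 1 applies with $r=2R$, and $\kappa r\le1/(4\kappa)$. Let $\Pi$ be the orthogonal projection onto $V$. Monotonicity of $\partial\psi$ and (a) give, for every $y$ and $u\in\partial\psi(y)$,

$$
\langle u,y-m\rangle\ge\frac1\kappa\|\Pi(y-m)\|-\frac1{4\kappa}\|y-m\|. \tag{3}
$$

Consider one iteration of Step 1. If $u=0$, then $w=x$. Otherwise put $D=\|w-m\|\le\rho$. Since $w-m\in V$ and $\|u\|\le\kappa$, inequality (3) gives $\langle u,w-m\rangle\ge\gamma\|u\|D$. The new point $w^+$ therefore satisfies

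$$
\operatorname{dist}^2(w^+,M)\le D^2-2\gamma^2\rho D+\gamma^2\rho^2\le(1-\gamma^2)\rho^2 .
$$

The last inequality holds at $D=0$ and $D=\rho$, and hence between them by convexity. Also $\langle u,w-x\rangle\ge0$, so $\|w-x\|^2$ increases by at most $\gamma^2\rho^2$, which is the decrease in $\rho^2$. Thus (2) is preserved and $\Phi$ does not increase. Step 1 takes $O(\kappa^4\log(1/R))$ iterations.

In Step 2 we have $\|w-m\|\le\rho\le\tau/(8\kappa^2)$, so all evaluation points lie in $B(m;r^2)$. By (b), every aggregate satisfies $\operatorname{dist}(\xi,V)\le\kappa r=\delta/2$. If $\|\xi\|>\delta$, it follows that $\|\Pi d\|\ge\sqrt3/2$. Applying (3) at $y=w+\tau d$ yields

$$
\tau\langle u,d\rangle\ge\frac{\tau\sqrt3/2-\rho}{\kappa}-\frac{\tau+\rho}{4\kappa}-\kappa\rho\ge\frac{\tau}{4\kappa}.
$$

Hence $\langle u,\xi\rangle\le-(\gamma/2)\|u\|\|\xi\|$. Put $\mu=-\langle u,\xi\rangle/\|u\|^2>0$. The point $(\xi+\mu u)/(1+\mu)$ lies in $[\xi,u]$, and its squared norm is at most

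$$
\|\xi+\mu u\|^2\le(1-\gamma^2/4)\|\xi\|^2 .
$$

So Step 2 also takes $O(\kappa^4\log(1/R))$ iterations.

Every subgradient $u$ used in Step 2 is taken at a point $y\in B(w;\tau)$. Strong convexity gives $\langle u,y-x\rangle\ge\|y-x\|^2$, and therefore

$$
\langle u,w-x\rangle\ge\|w-x\|^2-2\kappa\tau .
$$

The same inequality holds for the convex combination $\xi$. Step 3 preserves the first inequality in (2) because $\|\xi\|\le\delta$. Using $2\rho^2\le\tau^2\le\eta\kappa\tau$, we obtain

$$
\Phi^+\le(1-2\eta)\|w-x\|^2+4\eta\kappa\tau+3\eta^2\delta^2+2\rho^2\le(1-2\eta)\Phi+\eta R^2/4 .
$$

This preserves (2). After $800\kappa^2=2/\eta$ repetitions, $\Phi\le R^2/8+2e^{-4}R^2\le R^2/4$. $\square$

**Proposition 2.** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex. Suppose its proximal map $P$ is $C^\infty$ near $\bar z$ and $DP$ has constant rank there. Then there is $\kappa$ such that $\psi_z=\varphi+\frac12\|\cdot-z\|^2$ is $\kappa$-regular for all $z$ near $\bar z$.

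*Proof.* All constants below are uniform for $z$ near $\bar z$ and small $r$. The bound on subgradients follows from the local Lipschitz continuity of $\varphi$. We use the identity

$$
\partial\psi_z(m)=P^{-1}(m)-z. \tag{4}
$$

By the constant rank theorem, $\bar z$ has an open neighbourhood $W$ such that $M_0=P(W)$ is an embedded smooth manifold and $P:W\to M_0$ is a coordinate projection in suitable charts. In particular, if $x=P(z)$, then every $m'\in M_0$ near $x$ can be written as

$$
m'=P(z'),\qquad z'\in W,\qquad \|z'-z\|=O(\|m'-x\|). \tag{5}
$$

Let $M$ be the intersection of $M_0$ with a closed ball about $P(\bar z)$, small enough that $M$ is compact. If $w\in B(x;r)$ and $m\in M$ is nearest to $w$, then $\|m-x\|\le2r$. Moreover, $w-m$ lies in the normal space $V$ of $M_0$ at $m$. Choose $z'$ for $m$ as in (5), and put $g=z'-z=O(r)$. Since $DP(z')$ is symmetric, its kernel is $V$.

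The fibre $P^{-1}(m)$ is closed and convex by (4). Its intersection with $W$ is a manifold of dimension $\dim V$, with tangent space $V$ at $z'$. Consequently the affine hull of the fibre is $z'+V$, and the fibre is both open and closed in $(z'+V)\cap W$. By connectedness it contains a ball of $z'+V$ centred at $z'$, of a fixed radius. Together with (4), this proves (a).

For (b), let $k\in V^\perp$ be a unit vector and choose $m'\in M_0$ with $m'=m+rk+O(r^2)$. By (4) and (5), there is $g'\in\partial\psi_z(m')$ with $g'=O(r)$. For $y\in B(m;r^2)$ and $u\in\partial\psi_z(y)$, monotonicity gives

$$
\langle u,m'-y\rangle\le\langle g',m'-y\rangle=O(r^2).
$$

Since $u$ is bounded and $m'-y=rk+O(r^2)$, we get $\langle u,k\rangle\le O(r)$. This proves (b) for sufficiently large $\kappa$. $\square$

**The regularization path.** Put $F=E_1-E_2$, so that $\nabla F=P_2-P_1$. Testing the minimum that defines each envelope at the proximal point of the other component gives

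$$
f(P_1(z))\le F(z)\le f(P_2(z)). \tag{6}
$$

If $\nabla F(z)=0$, then $x=P_1(z)=P_2(z)$ is critical, because $z-x\in\partial f_1(x)\cap\partial f_2(x)$. In this case $F(z)=f(x)$. For $a\in\mathbb R^n$ and $t>0$, define

$$
F_t(z)=F(z)+\tfrac t2\|z-a\|^2 .
$$

We use the following facts about globally subanalytic sets and maps, which we call *definable* [5, 6].

1. Bounded subanalytic sets are definable, and definability is preserved by first-order constructions.
2. Definable sets and maps admit finite decompositions into analytic cells on which the maps are analytic.
3. If all fibres of a definable surjection $S\to T$ have dimension $k$, then $\dim S=\dim T+k$. A definable subset of $\mathbb R^n$ of dimension less than $n$ is nowhere dense and has measure zero. A discrete definable set is finite.
4. If $h:(0,\bar t)\to\mathbb R$ is bounded and definable, then $h(\sigma^q)$ extends analytically to $\sigma=0$ for some positive integer $q$.

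**Proposition 3.** Let $f_1,f_2$ be subanalytic and let $Z$ be an open ball. There is an open set $U\subset Z$ on which $P_1,P_2$ are analytic with derivatives of locally constant rank. There is also a nowhere dense null set $\mathcal A\subset\mathbb R^n$ such that, for each $a\notin\mathcal A$, some $\bar t\in(0,1)$ and positive integer $q_0$ have the following properties.

(i) For $0<t<\bar t$, the stationary points of $F_t$ in $Z$ are the values of finitely many analytic maps $\zeta:(0,\bar t)\to U$, called *branches*. On each branch, $\nabla^2F_t(\zeta(t))$ is nonsingular and has constant inertia.

(ii) On each branch, $P_1(\zeta(\sigma^{q_0}))$ extends analytically to $\sigma=0$. Its value $\bar x$ at zero is a critical point of Problem (1), and

$$
f(\bar x)=\lim_{t\downarrow0}F_t(\zeta(t))\le F_t(\zeta(t))\qquad(0<t<\bar t).
$$

*Proof.* The sets $P_i(Z)$ are bounded, and the restrictions of $f_i$ to closed balls are definable. Hence $P_1,P_2$ and $F$ are definable on $Z$. Cell decomposition, refined according to the ranks of the derivatives, gives a definable open set $U$ as required, with $\dim(Z\setminus U)<n$.

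Let $S$ consist of the pairs $(t,z)\in(0,1)\times Z$ for which either $z\notin U$, or $z\in U$ and $\nabla^2F(z)+tI$ is singular. The first part has dimension at most $n$. So does the second, since it contains finitely many values of $t$ for each $z$.

A point $z$ is stationary for $F_t$ exactly when

$$
a=A(t,z):=z+\nabla F(z)/t .
$$

Let $\mathcal A$ be the set of $a$ for which $S\cap A^{-1}(a)$ is infinite. This set is definable, and the dimension formula gives $\dim\mathcal A\le n-1$.

Fix $a\notin\mathcal A$. For all small $t$, the stationary points of $F_t$ in $Z$ lie in $U$ and are nondegenerate. They form a discrete definable set and hence a finite one. Cell decomposition now gives finitely many analytic definable branches on an interval $(0,\bar t)$. Their inertia is constant by continuity. This proves (i).

The maps $\zeta$ and $P_1\circ\zeta$ are bounded and definable, so Fact 4 gives a common $q_0$. In particular, $\zeta(t)$ has a limit $\bar z$. Passing to the limit in $\nabla F(\zeta(t))=-t(\zeta(t)-a)$ gives $\nabla F(\bar z)=0$. Thus $\bar x=P_1(\bar z)$ is critical and $f(\bar x)=F(\bar z)$. Finally,

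$$
\frac{d}{dt}F_t(\zeta(t))=\tfrac12\|\zeta(t)-a\|^2\ge0 .
$$

This proves (ii). $\square$

We call a branch *minimizing* if its Hessian is positive definite.

**Aggregation along the path.** For an integer $p\ge1$ and $s>0$, use the nodes $s_j=s(1+j/p)$, $j=0,\dots,p$. The Lagrange weights for evaluation at zero are

$$
c_j=\prod_{i\ne j}\frac{p+i}{i-j}=(-1)^j\binom{2p}{p}\binom pj\frac p{p+j}.
$$

They satisfy

$$
\sum_jc_j=1,\qquad \sum_jc_js_j^k=0\quad(1\le k\le p),\qquad \sum_j|c_j|\le8^p. \tag{7}
$$

> **Algorithm 2: Aggregation of regularized solutions.**
>
> **Data:** vectors $a,z,y_1,y_2$; positive integers $q,p$ and $\kappa\ge3$; a number $s\in(0,1/2)$.
>
> **Step 0.** Set $\hat x=0$ and $j=0$.
>
> **Step 1 (New node).** Set $t=s_j^q$ and $R=1/(8\kappa^2)$.
>
> **Step 2 (Correction).** While $R>16^{-p}/2$, do the following.
>
> (a) For $i=1,2$ and $l=0,\dots,\lceil\log_2(16\kappa)\rceil-1$, replace $y_i$ by the output of Algorithm 1 for $f_i+\frac12\|\cdot-z\|^2$, with starting point $y_i$ and radius $2^{-l}R$.
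>
> (b) Set $z\leftarrow z-\frac12\bigl(y_2-y_1+t(z-a)\bigr)$ and $R\leftarrow\bigl(1-\frac1{4\kappa}\bigr)R$.
>
> **Step 3 (Aggregation).** Set $\hat x\leftarrow\hat x+c_jy_1$. If $j<p$, increase $j$ and go to Step 1. Otherwise return $\hat x$.

Only the number of nodes and the accuracy at each node depend on $p$. The interval containing $t$ is fixed.

**Theorem 1.** In the setting of Proposition 3, let $a\notin\mathcal A$ and let $q$ be a positive multiple of $q_0$. For every sufficiently small $s>0$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let $\zeta$ be a minimizing branch with associated critical point $\bar x$, and suppose the initial vectors satisfy

$$
\|z-\zeta(s^q)\|\le\frac1{32\kappa^2},\qquad \|y_i-P_i(z)\|\le\frac1{8\kappa^2}\quad(i=1,2). \tag{8}
$$

Then, for all sufficiently large $p$, Algorithm 2 makes $O(\kappa^8p^3)$ oracle calls and returns a point with

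$$
\|\hat x-\bar x\|\le C\,2^{-p}.
$$

The constant $C$ is independent of $p$, and the constant in the number of calls is absolute.

*Proof.* There are finitely many branches, so it suffices to treat one. By Proposition 3 there are $B,\sigma_0>0$ such that

$$
X(\sigma):=P_1(\zeta(\sigma^q))=\bar x+\sum_{k\ge1}b_k\sigma^k\quad(0<\sigma\le\sigma_0),\qquad \|b_k\|\le B\sigma_0^{-k}.
$$

We may assume $\sigma_0^q<\bar t$. Take $s\le\sigma_0/32$. Since $s_j\le2s$, the relations (7) give

$$
\Bigl\|\sum_jc_jX(s_j)-\bar x\Bigr\|\le8^pB\sum_{k>p}16^{-k}\le B\,2^{-p}. \tag{9}
$$

The arc $\{\zeta(t):s^q\le t\le(2s)^q\}$ is a compact subset of $U$. By Proposition 2 and compactness, there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. For all $t$ in this interval and all $z\in B(\zeta(t);1/(32\kappa^2))$, both functions $f_i+\frac12\|\cdot-z\|^2$ are $\kappa$-regular, and

$$
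\kappa^{-1}I\preceq\nabla^2F_t(z)\preceq2I. \tag{10}
$$

The upper bound follows from $\nabla^2F=DP_2-DP_1$ and $t<1$.

We claim that Step 2 preserves the inequalities

$$
\|z-\zeta(t)\|\le R/4,\qquad \|y_i-P_i(z)\|\le R\quad(i=1,2). \tag{11}
$$

By Proposition 1, Step 2(a) reduces both errors $\|y_i-P_i(z)\|$ to at most $R/(16\kappa)$. By (10), the exact step $z-\frac12\nabla F_t(z)$ contracts the distance to $\zeta(t)$ by the factor $1-1/(2\kappa)$. The computed point $z^+$ therefore satisfies

$$
\|z^+-\zeta(t)\|\le\Bigl(1-\frac1{2\kappa}\Bigr)\frac R4+\frac R{16\kappa}=\Bigl(1-\frac1{4\kappa}\Bigr)\frac R4 .
$$

In particular $\|z^+-z\|\le R/2$. Since $P_i$ is nonexpansive,

$$
\|y_i-P_i(z^+)\|\le\frac R{16\kappa}+\frac R2\le\Bigl(1-\frac1{4\kappa}\Bigr)R .
$$

This proves the claim.

At the first node, (11) is assumption (8). When Step 2 ends at node $j$, we have $R\le16^{-p}/2$, and (11) gives

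$$
\|y_1-X(s_j)\|\le 5R/4\le16^{-p}.
$$

Consecutive points $\zeta(s_j^q)$ differ by $O(1/p)$. For large $p$, therefore, (11) holds again when $t$ and $R$ are reset at the next node. By (7), the errors at the nodes contribute at most $8^p16^{-p}=2^{-p}$ to $\hat x$. Together with (9), this proves the error bound.

There are $p+1$ nodes and $O(\kappa p)$ corrections per node. Each correction calls Algorithm 1 $O(\log\kappa)$ times, with radii at least $16^{-p}/(32\kappa)$. For $p\ge\kappa$, each such call costs $O(\kappa^6p)$ evaluations. The total is $O(\kappa^8p^3)$. $\square$

Condition (8) asks only for a fixed accuracy in one regularized problem. The next proposition shows that local search can supply it.

**Proposition 4.** Suppose that $f_1,f_2$ are subanalytic and $f$ has bounded level sets. Fix $\ell\in\mathbb R$. Then $\{F\le\ell\}$ is compact. Choose $Z$ to contain it, choose $a,q,s,\kappa$ as in Theorem 1, and put $t=s^q$. For almost every $z^0$ with $F_t(z^0)\le\ell$, the iteration

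$$
z^{k+1}=z^k-\tfrac14\nabla F_t(z^k)
$$

converges to the point $\zeta(t)$ of a minimizing branch, and $f(\bar x)\le F_t(z^0)$. Vectors satisfying (8) can then be obtained with a number of oracle calls independent of $p$.

*Proof.* By (6), $P_1$ is bounded on $\{F\le\ell\}$. Since $z\in P_1(z)+\partial f_1(P_1(z))$, this closed set is bounded.

The gradient of $F_t$ is $3$-Lipschitz. Hence the iteration decreases $F_t$, stays in $\{F\le\ell\}$, has steps tending to zero, and has only stationary limit points. There are finitely many stationary points in $Z$, so the iteration converges.

We use the stable manifold argument of [13]. The iteration map is a bi-Lipschitz bijection, because $\frac14\nabla F_t$ is a contraction. It is analytic near each stationary point in $Z$, and these fixed points are hyperbolic. If such a point is not a minimizer, its local stable manifold has measure zero. So do all iterated preimages of that manifold. Thus the limit is a local minimizer for almost every $z^0$. The bound on $f(\bar x)$ follows from Proposition 3(ii).

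Finitely many iterations bring $z^k$ strictly within the tolerance in (8). By continuity, the same is true if $P_1$ and $P_2$ are computed to a sufficiently small fixed error. The classical subgradient method does this with finitely many calls, and also provides $y_1,y_2$. $\square$

**Removing the parameters.** The data in Theorem 1 depend on the problem but not on the target accuracy. They can therefore be found by time sharing in the manner of Levin [15], at the cost of a constant factor.

Fix an effective list of all admissible rational tuples $(a,z,y_1,y_2,q,s,\kappa)$ in which each tuple occurs infinitely often. A tuple is generated from its index when it is needed.

> **Algorithm 3: Parameter-free method.**
>
> **Step 0.** Evaluate $f$ at any point, and take this point as the record.
>
> **Step 1 (Round $k=1,2,\dots$).** For $i=1,\dots,k$, run Algorithm 2 with the $i$-th tuple and $p=2^{k-i}$. Abandon the run if it requires more than $2^ip^3$ oracle calls. If it returns a point, evaluate $f$ there and replace the record if the value is smaller.

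Algorithm 3 stores the record, the five vectors $a,z,y_1,y_2,\hat x$, and at most four working vectors in Algorithm 1. It also stores a fixed number of scalars.

**Theorem 2.** Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex and subanalytic, and suppose that $f=f_1-f_2$ attains its minimum $f^*$. Let $x_N$ be the record of Algorithm 3 after $N$ oracle calls. There are constants $C,c>0$, depending on $f_1,f_2$ and the initial record, such that

$$
f(x_N)-f^*\le C\exp(-cN^{1/3})
$$

for all $N$ and every choice of subgradients by the oracle.

*Proof.* Let $x^*$ minimize $f$, take $v\in\partial f_2(x^*)$, and put $z^*=x^*+v$. Then $P_2(z^*)=x^*$, and (6) shows that $\min F=F(z^*)=f^*$.

For $t>0$, the function $F_t$ is coercive. Comparing any global minimizer $z_t$ with $z^*$ gives

$$
\|z_t-a\|\le\|z^*-a\|,\qquad f^*\le F_t(z_t)\le f^*+\tfrac t2\|z^*-a\|^2. \tag{12}
$$

Apply Proposition 3 to the open ball $Z$ of radius $\|z^*\|+3$ about the origin. Since $\mathcal A$ is nowhere dense, we can choose a rational $a\notin\mathcal A$ with $\|a\|<1$. By (12), every $z_t$ lies in $Z$.

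There are finitely many branches, so one of them consists of global minimizers along a sequence $t\downarrow0$. Its Hessian is nonsingular and has constant inertia, so this branch is minimizing. By (12) and Proposition 3(ii), its critical point satisfies $f(\bar x)=f^*$.

Take $q=q_0$, a sufficiently small rational $s$, an integer $\kappa\ge\kappa_0$, and rational vectors satisfying (8). This tuple occurs at an index $i$ so large that the budget $2^ip^3$ exceeds the bound in Theorem 1. In every sufficiently late round $k$, its run is completed. Since $f$ is Lipschitz near $\bar x$, the record after that round has error at most

$$
C'\,2^{-2^{k-i}} .
$$

Round $k$ uses at most $\sum_{j=1}^k(2^j8^{k-j}+2)\le8^k$ calls. Thus Step 0 and the first $k$ rounds together use at most $2\cdot8^k$ calls. After a sufficiently large number $N$ of calls, a round with $2^k\ge(N/16)^{1/3}$ has been completed. This proves the estimate for large $N$. Increasing $C$ covers the remaining values. $\square$

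**Remark 2.** If $f(x)\le f^*+\varepsilon$ and $v\in\partial f_2(x)$, then for all $y$,

$$
f_1(y)\ge f_2(y)+f(x)-\varepsilon\ge f_1(x)+\langle v,y-x\rangle-\varepsilon .
$$

So $\partial f_2(x)$ is contained in the $\varepsilon$-subdifferential of $f_1$ at $x$. The record therefore also satisfies this strong form of approximate criticality after $O(\log^3(1/\varepsilon))$ calls.

## 3 Examples and limitations

**Examples.** Take $n=1$, $f_1(x)=x^4$ and $f_2=0$. The point $x=P_1(\zeta(t))$ solves

$$
4x^3+t(x+4x^3-a)=0 .
$$

For $a\ne0$, it is analytic in $t^{1/3}$ and asymptotic to $(at/4)^{1/3}$. Following the path to distance $\varepsilon$ from the minimizer would require $t$ of order $\varepsilon^3$. Algorithm 2 with $q=3$ never uses a value below the constant $s^3$.

In two variables, take $f_1=2\max\{x_2,x_1^2\}+x_1^8$ and $f_2=x_2+x_1^2$. Then

$$
f=|x_2-x_1^2|+x_1^8 .
$$

This function is nonconvex, has a curved nonsmooth valley, and lacks quadratic growth. The fast rates in [4, 17, 21] do not apply to it, whereas Theorem 2 does. Theorem 2 also applies to every test problem in [2] whose minimum is attained, since their components are built from polynomials, exponentials, absolute values and maxima.

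**Limitations.** The following argument, of the resisting oracle type [19], shows that subanalyticity cannot simply be dropped and that the constants must depend on the instance.

**Proposition 5.** For every deterministic method there is a DC problem with continuously differentiable components and an attained minimum on which the error after $N$ calls is at least $N^{-3/n}$ for infinitely many $N$. Moreover, for each $N$ there is a semialgebraic problem, of degree and curvature bounded independently of $N$, on which the error is at least $c_nN^{-2/n}$, where $c_n>0$ depends only on $n$.

*Proof.* Fix $\beta>0$ and a semialgebraic $C^2$ function $b:\mathbb R^n\to[0,\beta]$ that vanishes outside $B(0;1)$, equals $\beta$ on $B(0;1/2)$, and satisfies $\|\nabla^2b\|\le1$. Consider

$$
f(x)=-\sum_{k\ge1}r_k^2\,b\bigl((x-w_k)/r_k\bigr),\qquad B(w_{k+1};r_{k+1})\subset B(w_k;r_k/2),
$$

with $w_1=0$ and $r_1=1$. The Hessians of the terms are nonzero on disjoint sets. Hence $f$ and its partial sums have $1$-Lipschitz gradients. We may take $f_1=\|x\|^2$ and $f_2=\|x\|^2-f$, both of which are convex. The minimum is attained at the common point of the balls.

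Given the first $k$ terms, run the method on their sum for $N_k$ calls. Inside $B(w_k;r_k/2)$ there is a ball of radius $r_{k+1}\ge c_n'r_kN_k^{-1/n}$ that contains neither a query nor the output. Place all remaining terms in this ball. The run is unchanged, and its error is at least $\beta r_{k+1}^2$.

Choosing $N_k$ sufficiently large at each stage proves the first assertion. Using only two terms proves the second. $\square$

## 4 Concluding remarks

A fixed number of stored vectors suffices for nearly linear convergence on every subanalytic DC program with an attained minimum. The geometry of the solution set, the Łojasiewicz exponent and the dimension affect the constants, but not the exponent three. The reason is that a degenerate solution is determined by a fixed arc of regular problems, and can be recovered from that arc by aggregation.

The result is asymptotic. We give no explicit bound on the constants. In Theorem 2 they include the cost of finding suitable starting data, which can be very large. Theorem 1 and Proposition 4 avoid this global search, but require suitable parameters and yield a critical point. The weights grow exponentially with $p$, so each node must be computed to $4p$ binary digits. We have not carried out numerical experiments and make no claim about practical efficiency.

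We do not know whether the exponent three is optimal for methods with a fixed number of vectors. We also do not know whether the result extends to all o-minimal structures, where the regularization path need not have a convergent Puiseux expansion.
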